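# Recognizing limiting subdifferentials of Lipschitz functions is undecidable in dimension three

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that no algorithm can decide whether a finite union of segments with rational endpoints in $\mathbb R^3$ is the limiting subdifferential $\partial f(\bar x)$ of some Lipschitz function $f$. The same holds in $\mathbb R^n$ for every $n\ge3$. The proof uses a necessary and sufficient condition, valid in all dimensions, for a compact set to be such a subdifferential. The decision problem in the plane is not treated.

*Keywords:* Limiting subdifferential; Lipschitz function; Undecidability; Two-counter machine; Moment curve

## 1. Introduction

A nonempty compact set is the Clarke subdifferential of a Lipschitz function at some point exactly when it is convex [5]. The limiting (Mordukhovich) subdifferential owes its sharper calculus to its nonconvexity [12,13], so one would like to know which nonconvex sets it can produce. Call a nonempty compact set $K\subset\mathbb R^n$ *realizable* if $K=\partial f(0)$ for some Lipschitz function $f:\mathbb R^n\to\mathbb R$.

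On the line the answer is simple. Starting from a theorem of Borwein and Fitzpatrick [2], Chieu [4] showed that the indefinite integral $F$ of $f\in L^\infty[a,b]$ satisfies
$$\partial F(x)=[f^-(x),f^+_+(x)]\cup[f^-_-(x),f^+(x)],\tag{1.1}$$
where the endpoints are one- and two-sided essential limits of $f$. Hence the realizable subsets of $\mathbb R$ are the unions of at most two compact intervals.

In several variables there is much more freedom. The limiting subdifferential may be nonconvex on large sets [1,10]. Henrion [9] proved that every compact Euclidean set is homeomorphic to a realizable set, and occurs exactly as a *partial* subdifferential. Daniilidis, Deville and Tapia-García [7] obtained all compact connected sets with nonempty interior from a single differentiable function. These results do not say which sets are realizable. The complexity results in [14] concern a different task, in which the function is given.

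We show that the description furnished by (1.1) has no effective counterpart in three or more variables:

> *Realizability is undecidable for finite unions of rational segments in $\mathbb R^n$, for each $n\ge3$.*

Points count as segments. In $\mathbb R^3$, all the segments but one can be fixed in advance. By contrast, a finite set is realizable exactly when it lies on the boundary of its convex hull.

The proof turns each node of a circuit into a short segment, nearly tangent to a moment curve. A function with subgradients in that segment is locally an affine function plus a function of one variable. The set where the latter is positive is the information carried by the node. Further segments force this positivity to pass from node to node.

Two ideas are borrowed. The moment curve gives a partition of $\mathbb R^3$ into pairwise adjacent convex cells, as in [8]. The simulation of a counter machine by claims which an opponent may challenge is familiar from timed games; see, e.g., [3].

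Section 2 collects known facts, and Section 3 gives a criterion for realizability. Section 4 states the main theorem and constructs the segments. Section 5 completes the proof.

## 2. Preliminaries

We write $\mathbb B$ for the closed unit ball, $K^\varepsilon:=K+\varepsilon\mathbb B$, and $\ell_S(x):=\inf_{p\in S}\langle p,x\rangle$.

**Definition 2.1.** (See [12].) Let $f$ be locally Lipschitz. The *Fréchet subdifferential* $\hat\partial f(x)$ consists of the vectors $p$ with $f(y)\ge f(x)+\langle p,y-x\rangle+o(|y-x|)$. The *limiting subdifferential* $\partial f(x)$ consists of the limits of sequences $p_j\in\hat\partial f(x_j)$ with $x_j\to x$.

**Theorem 2.1.** (See [12, Chapters 1–3], [13, Chapters 8–10].) *Let $f,g,f_j$ be locally Lipschitz.*

(i) *The mapping $\partial f$ is upper semicontinuous with nonempty compact values. The set $\operatorname{co}\partial f(x)$ is the convex hull of the limits of gradients $\nabla f(x_j)$, $x_j\to x$.*

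(ii) *One has $\partial(f+g)\subset\partial f+\partial g$, and $\partial(f\circ A)(x)\subset A^*\partial f(Ax)$ for linear $A$. A limiting subgradient of $\min\{f,g\}$ is a limiting subgradient of a function attaining the minimum.*

(iii) *If $f_j\to f$ locally uniformly, each $p\in\partial f(x)$ is a limit of vectors $p_j\in\partial f_j(x_j)$ with $x_j\to x$.*

By the mean value theorem,
$$f(y)-f(x)\ge\ell_K(y-x)\quad\text{if }\partial f\subset K\text{ on }[x,y].\tag{2.1}$$

For compact $K$, let $\mathcal S(K)$ be the class of Lipschitz functions on $\mathbb R^n$ with $\partial f\subset K$ everywhere. It is stable under translations, addition of constants, dilations $f\mapsto f(\lambda\,\cdot)/\lambda$ with $\lambda>0$, finite minima and locally uniform limits. These are the usual stability properties of viscosity supersolutions [6]. In particular, $\ell_P\in\mathcal S(K)$ for nonempty $P\subset K$. We call a subset of $K$ *active* at $x$ if it meets $\partial f(x)$.

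A *two-counter machine* has finitely many states and two counters with values in $\mathbb N$. In each state it either halts, or increments a counter, or tests a counter for zero and decrements it if it is positive. The next state may depend on the outcome of the test.

**Theorem 2.2.** (See [11, Chapter 14].) *There is a two-counter machine for which the set of $\nu\in\mathbb N$ such that it halts from the counter values $(\nu,0)$ is not recursive.*

## 3. A criterion for realizability

**Definition 3.1.** A *barrier* for a compact set $K$ is a nonempty bounded open convex set whose boundary misses $K$. For $S\subset K$, let $H(S)$ be the intersection of $K$ with all barriers containing $S$. For $f\in\mathcal S(K)$, put $H_f(x):=H(\partial f(x))$.

Clearly $H(H(S))=H(S)\supset K\cap\operatorname{co}S$, and $H(S)$ contains every connected subset of $K$ which it meets. Moreover,
$$S\subset C,\quad C\text{ compact and convex},\quad K\setminus C\text{ closed}\quad\Longrightarrow\quad H(S)\subset C,\tag{3.1}$$
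since small convex neighborhoods of $C$ are barriers.

A *witness* for $q\in K$ is a pair $(u,v)$ such that
$$u\in\mathcal S(K),\qquad v\neq0,\qquad u(0)=0,\qquad H_u(0)=K,\qquad q\in H_u(v).$$

**Theorem 3.1.** *A nonempty compact set $K\subset\mathbb R^n$ is realizable if and only if each of its points has a witness.*

**Lemma 3.1.** *Let $V$ be a nonempty bounded open convex set. Suppose that $f,g,f_j$ are Lipschitz on a fixed ball around $x$ and have no limiting subgradient on the boundary of $V$ there. Assume $\partial f(x)\subset V$.*

(i) *If $f\le g$ near $x$ and $f(x)=g(x)$, then $\partial g(x)\subset V$.*

(ii) *If $f_j\to f$ uniformly and $x_j\to x$, then $\partial f_j(x_j)\subset V$ for large $j$.*

**Proof.** By (2.1), $f(x+y)-f(x)>\ell_V(y)$ for small $y\ne0$. Both assertions therefore follow from the next claim. If $g$ is as in the statement and $\partial g(a)\not\subset V$, then
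$$\min_{|y|=r}\,[g(a+y)-g(a)-\ell_V(y)]\le0$$
whenever $a+r\mathbb B$ lies in the interior of the given ball.

By Theorem 2.1(i), there are points $a'$ arbitrarily near $a$ with $\nabla g(a')\notin\overline V$. The function $y\mapsto g(a'+y)-g(a')-\ell_V(y)$ then takes negative values arbitrarily near $0$. It has no local minimum at any $y\ne0$, because the sum rule would give a subgradient of $g$ on the boundary of $V$. Hence its minimum over $r\mathbb B$ is negative and is attained on the sphere. Let $a'\to a$. □

We shall use (i) in the following form, for $f,g\in\mathcal S(K)$:
$$f\le g\text{ near }x,\quad f(x)=g(x)\quad\Longrightarrow\quad H_f(x)\supset H_g(x).\tag{3.2}$$

**Lemma 3.2.** *Let $u\in\mathcal S(K)$, let $P\subset H_u(a)$ be nonempty and compact, and let $\varepsilon>0$. Some function in $\mathcal S(K^\varepsilon)$ equals $u$ outside $a+\varepsilon\mathbb B$ and equals $\ell_P(\cdot-a)+\mathrm{const}$ near $a$.*

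**Proof.** Assume $a=0$ and $u(0)=0$, and put $\delta:=\varepsilon/4$.

We first describe an elementary modification. Suppose that $g\in\mathcal S(K^\varepsilon)$, $Q\subset K$ and
$$g(x)\le g(0)+\ell_Q(x)+3\delta|x|\tag{3.3}$$
on a small ball around $0$. On that ball replace $g$ by
$$\min\{g(x),\ g(0)-\eta+\ell_Q(x)+4\delta(|x|-\eta)^+\}.$$
For small $\eta>0$ nothing changes near the boundary of the ball. The new function belongs to $\mathcal S(K^\varepsilon)$ and equals $\ell_Q+\mathrm{const}$ near $0$.

Put $P_0:=\partial u(0)$. Choose finitely many points $a_i$, as near $0$ as we wish, with $P_0\subset\operatorname{co}\{\nabla u(a_i)\}+\delta\mathbb B$. The function
$$g(x):=\min\{u(x),\ \min_i[u(x+a_i)-u(a_i)]+\delta|x|\}$$
belongs to $\mathcal S(K^\varepsilon)$, equals $u$ outside $\varepsilon\mathbb B$, and satisfies (3.3) with $Q=P_0$. We can thus apply the modification successively to $P_0,P_1,\dots$, where
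$$P_{j+1}:=K\cap(\operatorname{co}P_j+\delta\mathbb B).$$

The sets $\operatorname{co}P_j$ increase and converge to a compact convex set $C$. For large $j$,
$$K\cap(C+\tfrac\delta2\mathbb B)\subset P_{j+1}\subset C.$$
So $K\setminus C$ is closed, and (3.1) gives $P\subset P_{j+1}$. One last modification, with $Q=P$, finishes the proof. □

**Proof of Theorem 3.1.** Let $K=\partial f(0)$ and $q=\lim q_j$, where $q_j\in\hat\partial f(x_j)$ and $x_j\to0$.

Suppose first that $x_j\ne0$ for infinitely many $j$. Along a subsequence, the functions $(f(|x_j|\,\cdot)-f(0))/|x_j|$ converge to some $u\in\mathcal S(K)$, and $x_j/|x_j|\to v$. By Lemma 3.1(ii), $(u,v)$ is a witness for $q$.

Otherwise $q\in\hat\partial f(0)$. Any limit $u$ of such dilations of $f$, at scales tending to $0$, satisfies $H_u(0)=K$ and $u\ge\langle q,\cdot\rangle$. By (3.2), $H(\{q\})=K$. Hence $\langle q,\cdot\rangle$, with any $v\ne0$, is a witness.

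Conversely, let $(u,v)$ be a witness for $q$, dilated so that $|v|=1$, and let $0<\varepsilon<1/2$. Apply Lemma 3.2 at $0$ with $P=K$, and at $v$ with $P=\{q\}$. Call the result $\tilde u$. For a large constant $C$, the function
$$\min\{\ell_K+C,\ \tilde u+\varepsilon(|\cdot|-3)^+\}$$
belongs to $\mathcal S(K^\varepsilon)$ and has gradient $q$ at $v$. It has the form $\ell_K+\mathrm{const}$ both near $0$ and near infinity. Call it a $(q,\varepsilon)$-block.

Choose $\varepsilon_j\downarrow0$ and a sequence $q_j\in K$ which clusters at every point of $K$. Start from $\ell_K$. At stage $j$ the current function is $\ell_K+\mathrm{const}$ near $0$. Replace it there by a dilated $(q_j,\varepsilon_j)$-block plus a constant, inside a ball of radius less than $1/j$ which avoids the points where the earlier gradients were placed. The limit function $f$ is Lipschitz, and $\partial f(0)=K$ by construction and Theorem 2.1(iii). □

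Two further lemmas will be used repeatedly.

**Lemma 3.3.** *Suppose that the numbers $\langle p,d\rangle$, $p\in K$, avoid an interval $(\lambda,\lambda')$ with $\lambda<\lambda'$. If $u\in\mathcal S(K)$ and $H_u(x)$ contains a point $p$ with $\langle p,d\rangle\le\lambda$, then*
$$u(x+sd)\le u(x)+\lambda s\quad\text{for all }s\ge0.$$

**Proof.** By (3.1) and Theorem 2.1(i), there are points $x'\to x$ with $\langle\nabla u(x'),d\rangle\le\lambda$. For $\mu\in(\lambda,\lambda')$, the function $s\mapsto u(x'+sd)-\mu s$ has negative derivative at $0$. By the chain rule it has no local minimum. Hence it never exceeds its initial value for $s\ge0$. Let $\mu\downarrow\lambda$ and $x'\to x$. □

An *isolated face* of $K$ is a set $F=\{p\in K\mid\langle p,d\rangle=\ell_K(d)\}$ such that $K\setminus F$ is closed.

**Lemma 3.4.** *Let $F$ be an isolated face of $K$, and let $u\in\mathcal S(K)$ satisfy $u(0)=0$ and $H_u(0)=K$. There is $u_F\in\mathcal S(F)$ with $u_F(0)=0$ and $u\le u_F$, with equality wherever $F$ meets $H_u(x)$.*

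**Proof.** By (2.1), the functions $u(\cdot+sd)-s\ell_K(d)$ increase with $s$. By Lemma 3.3, their value does not depend on $s\ge0$ at a point $x$ where $F$ meets $H_u(x)$, in particular at $0$. Their limit $u_F$ therefore belongs to $\mathcal S(K)$. It has constant slope $\ell_K(d)$ along $d$, so it belongs to $\mathcal S(F)$. □

**Example 3.1.** If $q\in K$ minimizes $\langle\cdot,v\rangle$ over $K$ for some $v\ne0$, then $(\ell_K,v)$ is a witness for $q$, by (3.2). So every point of $K$ on the boundary of $\operatorname{co}K$ has a witness.

If $K$ is finite, Lemma 3.4 and (2.1) force $u=\ell_K$ in any witness. Then $H_u(v)$ lies in a supporting hyperplane, by (3.1). Thus a nonempty finite set is realizable exactly when it lies on the boundary of its convex hull.

## 4. Segments attached to a two-counter machine

Here is the main theorem.

**Theorem 4.1.** *For every two-counter machine there exist a rational $\alpha\in(0,1)$, a finite union $L\subset\mathbb R^3$ of rational segments, and a segment $J(\theta)\subset\mathbb R^3$ whose endpoints are affine functions of $\theta$ with rational coefficients, with the following property. For each $\nu\in\mathbb N$, the set $L\cup J(\alpha^\nu)$ is realizable if and only if the machine does not halt from $(\nu,0)$.*

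We construct $K=L\cup J(\theta)$ in four steps. All constants will be independent of $\theta\in[0,1]$.

**Step 1. The circuit.** Let $r>0$ and $\alpha,\beta\in(1/2,1)$ be rational, with $\alpha,\beta$ multiplicatively independent. They are fixed in Step 3, with $r$ near $0$ and $\alpha,\beta$ near $1$. Encode the counter values $(k,l)$ by $r\alpha^k\beta^l$.

Consider the following equations for subsets of $\mathbb R$:
$$D_\gamma=(r,\infty)\cup\big((-\infty,r)\cap\gamma D_\gamma\big)\quad(\gamma=\alpha,\beta),\qquad D=(r,\infty)\cup(D_\beta\cap\alpha D).$$
Add one equation for each state $\sigma$:

- $R_\sigma=(0,\infty)$ if $\sigma$ halts;
- $R_\sigma=\alpha^{-1}R_{\sigma'}$ if $\sigma$ increments the first counter and passes to $\sigma'$;
- $R_\sigma=(D_\beta\cup R_{\sigma'})\cap\alpha(D\cup R_{\sigma''})$ if $\sigma$ tests the first counter, passing to $\sigma'$ on zero and to $\sigma''$ after a decrement.

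For the second counter interchange $\alpha$ and $\beta$.

We take the least solution, so a number belongs to a set exactly when this has a finite derivation from the equations. A positive number lies in $D_\gamma$ if and only if it is not of the form $r\gamma^k$, $k\in\mathbb N$. It lies in $D$ if and only if it is not a code. By induction, a code lies in $R_\sigma$ if and only if the machine halts from that configuration. In that case there is a derivation using only numbers in $[-2r,2r]$.

Introduce auxiliary unknowns so that each unknown is an affine preimage of one set, or the union or intersection of two such preimages. The only constant set is $(0,\infty)$, and we may arrange that it is used just once. This gives a directed graph whose vertices are the unknowns, called *gates*, and a *source* for the constant. Each arc carries the affine map $\Psi$ under which the preimage is taken. Add an arc from the initial state to a new *terminal* vertex, with $\Psi(z)=z+r\theta$. All these maps tend to $\pm\mathrm{id}$ as $r\to0$ and $\alpha,\beta\to1$.

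Subdivide each arc by three *relays* if $\Psi$ increases, and by two if it decreases. Give all the new arcs except the first the map $-\mathrm{id}$. Give the first one $z\mapsto\Psi(-z)$ or $\Psi$, respectively. Now every arc $j\to i$ has a map $\Psi_{ji}$ close to $-\mathrm{id}$.

Number the source $0$, the gates and relays $6,\dots,N-1$, and the terminal vertex $N$. Give the smallest numbers to the relays which enter gates, with one exception: one of the two relays entering each union gate receives one of the largest numbers.

Finally add two vertices $-1$ and $N+1$ carrying the empty set, and use them as dummy inputs. In this way every vertex $i$ with $6\le i<N$ has one or two *left inputs* and exactly one *right input*, and
$$\text{left inputs of }i\ <\ \text{outputs of }i\ <\ \text{right input of }i.\tag{4.1}$$
For example, a relay with input $j$ and output $k$ receives the right input $N+1$ if $j<k$, and the left input $-1$ if $j>k$. The equations become
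$$U_i=\Big(\bigcap_{j\text{ left}}U_{ji}\Big)\cup U_{ki},\qquad U_{ji}:=\Psi_{ji}^{-1}U_j,\tag{4.2}$$
where $k$ is the right input, $U_0=(0,\infty)$, and $U_{ji}=\emptyset$ for dummy inputs.

Let $j_*$ be the relay entering $N$. For $\theta=\alpha^\nu$ we have
$$\text{the machine halts from }(\nu,0)\iff0\in U_{j_*},\tag{4.3}$$
and then there is a derivation within $[-2r,2r]$. We call $6,\dots,N$ the *nodes*, and declare $j_*$ and $N+1$ to be the inputs of $N$. The graph does not depend on $r,\alpha,\beta,\theta$.

**Step 2. Cells, ports and labels.** Write $X=(Y,t)=(y_1,y_2,t)$ and $e=(0,0,1)$. We call $t$ the *time*, the first two coordinates *horizontal*, and the third coordinate of a gradient its *height*. Put $T:=4N$, $p_s:=(s,s^2)$ and
$$P_0(s):=(s+1)s(s-N-1)(s+T),\qquad P_1(s):=(s-\tfrac12)(s-N)(s^2-Ts+T^2),$$
$$A_s(X):=\langle p_s,Y\rangle+(1-t)P_0(s)+tP_1(s).$$
On $S:=\{-1,0,\dots,N+1\}$ the signs are as follows.

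| | $s=-1,\ 0,\ N+1$ | $1\le s<N$ | $s=N$ |
|---|---|---|---|
| $A_s(0)=P_0(s)$ | $0$ | $\le-1$ | $\le-1$ |
| $A_s(e)=P_1(s)$ | $>0$ | $\le-1$ | $0$ |

As a function of $s$, $A_s(X)$ is a monic quartic with cubic coefficient $T-N-(2T+\frac12)t$. Hence each monic quartic $Q$ determines a unique point $[Q]$ at which $A_s-Q(s)$ is independent of $s$.

The *cell* of a node $i$ is the open convex set
$$C_i:=\{X\mid A_i(X)<A_s(X)\text{ for all }s\in S\setminus\{i\}\}.$$
It contains $[(s-i)^2Q]$ for every positive monic quadratic $Q$. In particular, it meets every horizontal plane.

The *port* of an arc $j\to i$ with $i<N$ is the point $[(s-i)^2(s-j)^2]$. Its time $t_{ij}$ lies in $(0,1)$ and increases with $i+j$. The two inputs of $N$ share the port $[(s-j_*)^2(s-N)(s-N-1)]$. Its time, written $t_{Nj}$ for either input $j$, is the one corresponding to the sum $j_*+N+\frac12$. By (4.1), the output ports of a node $i<N$ come after its left input ports and before its right input port.

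For $i<N$, the *port line* $\{t=t_{ij},\ A_i=A_j\}$ consists of the points
$$[(s-i)^2(s-j)^2+\lambda(s-i)(s-j)],\qquad\lambda\in\mathbb R.$$
Consider the affine functions $\zeta_i^0(X):=\frac{d}{ds}A_s(X)\big|_{s=i}$. On the port line, $\zeta_i^0=-\zeta_j^0=\lambda(i-j)$.

We define affine *labels* $\zeta_i$ for the source and the nodes $i<N$.

- The label $\zeta_0$ is the linear function which agrees with $\zeta_0^0$ on the horizontal plane through the port of the source.
- If $i$ is not the first relay of a subdivided arc, then $\zeta_i:=\zeta_i^0$.
- If $i$ is a first relay, with $j\to i\to k$, its two port lines are skew. Define $\zeta_i$ by $\Psi_{ji}(\zeta_i)=\zeta_j$ on the first line and $\zeta_i=\zeta_i^0$ on the second.

Thus, for every arc $j\to i$ with $i<N$ and $j$ not a dummy input,
$$\zeta_j=\Psi_{ji}(\zeta_i)\quad\text{on the port line.}\tag{4.4}$$
For nodes, $\zeta_i\to\zeta_i^0$ as $r\to0$ and $\alpha,\beta\to1$. Only one label depends on $\theta$, and it does so affinely.

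**Step 3. Spines.** For each node we choose a polygonal path, parametrized by time $t\in[0,1]$.

For $i<N$, first take as vertices the input ports of $i$, and its output ports shifted by $(-2i,1,0)$. Up to a constant, this shift adds $(s-i)^2$ to the quartic. Add auxiliary vertices $[(s-i)^2Q]$, $Q>0$, at times $0$ and $1$ and between any two consecutive vertices already chosen. The path lies in $\{\zeta_i^0=0\}$. Apart from the input ports, it lies in $C_i$.

Let $I_i$ be the closed time interval from the auxiliary vertex following the last left input port to the one preceding the right input port. Its interior contains all output times of $i$.

For $|z|\le2r$, move each vertex into the plane $\{\zeta_i=z\}$: input ports along their port lines, and the other vertices parallel to the $y_1$-axis. The resulting path is the *spine* $\Gamma_i^z$.

The spine $\Gamma_N$ has three vertices: a point of $C_N$ at time $0$, the port of $N$, and a point $Z\in C_N$ at time $1$ with
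$$(A_{N+1}-A_N)(Z)<P_1(N+1).$$
One can take $Z=[(s-N)(s-N-1+\lambda)Q]$ with a suitable $Q>0$ and a small $\lambda>0$. Fix a rational $\mu>0$ so small that the affine function
$$W:=(A_N-A_{N+1})+\mu(A_N-A_{j_*})$$
satisfies
$$W(e)<0,\qquad W(e)<W(Z).\tag{4.5}$$

There are constants $m,M,\rho>0$ with the following properties.

- **(G1)** On a spine of $i$, one has $A_s-A_i\ge m$ if $s\in S\setminus\{i\}$ is not an input of $i$. If $s$ is an input, then $m|t-t_{is}|\le A_s-A_i\le M|t-t_{is}|$.
- **(G2)** For $i<N$, the input times of $i$ are at distance more than $\rho$ from $I_i$. The closed $\rho$-neighborhoods of its output times lie in $I_i$.
- **(G3)** Let a node $j$ be an input of $i$, let $\Gamma_j,\Gamma_i$ be any spines of these nodes, and let $|t-t_{ij}|\le\rho$. Then the horizontal vector $d=\Gamma_j(t)-\Gamma_i(t)$ satisfies $\langle p_k-p_j,d\rangle\ge1/2$ for all nodes $k\ne j$.

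For the unperturbed paths, (G1) is checked at the vertices, and (G2) holds by construction. Property (G3) holds because $\langle p_k-p_j,d\rangle=(k-j)^2$ at $t=t_{ij}$. After adjusting the constants, these properties survive small displacements of the vertices of the kind described. We now fix $r,\alpha,\beta$ so that they hold for all spines, and so that $1+|\Psi_{ji}(z)|\le2(1+|z|)$ and $|\Psi_{ji}'|\le2$.

**Step 4. The set $K$.** To each input port of a node $i$ we attach a vertical segment $F$, called a *valley* of $i$. Let $t_F$ be the time of the port. Put
$$B_F:=\begin{cases}A_i+\eta_F(A_i-A_j)&\text{for an input }j\text{ of }i<N,\\ A_N+\eta_FW&\text{for }i=N,\end{cases}$$
with small $\eta_F>0$. By the table and (4.5), the numbers
$$\kappa_F^-:=-B_F(0)/t_F,\qquad \kappa_F^+:=-B_F(e)/(1-t_F)$$
are positive. Define
$$F:=\nabla B_F+[-\kappa_F^-,\kappa_F^+]e,\qquad f_F:=B_F+\kappa_F^-(t_F-t)^++\kappa_F^+(t-t_F)^+.$$
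Then $f_F\in\mathcal S(F)$ and $f_F(0)=f_F(e)=0$.

As $\eta_F$ grows from $0$, the horizontal part $b_F$ of $\nabla B_F$ moves from $p_i$ along a ray pointing strictly below the tangent to the parabola $\{p_s\}$. Different valleys give different rays. Choose the $\eta_F$ so that all $b_F$ lie on one slightly lowered copy of the parabola. Then the points $b_F$ and the points $p_s$, $s\in\{-1,0,\dots,5,N+1\}$, are the distinct vertices of a convex polygon $\Pi$. This remains true when the $\eta_F$ are replaced by nearby rationals.

We take the $\eta_F<1/2$ so small that, for some $m'>0$, the following holds.

- **(G4)** On a spine of $i$, one has $f_F-A_i\ge m'|t-t_F|$ for the valleys of $i$, and $f_F-A_i\ge m'$ for all other valleys.

To see that this is possible, note that the $\kappa_F^\pm$ stay away from $0$ as $\eta_F\to0$, except for $\kappa_F^+$ at the terminal node. So the first estimate follows from (G1), except on the last edge of $\Gamma_N$. On that edge $f_F-A_N$ is affine, vanishes at the port, and equals $\eta_F(W(Z)-W(e))>0$ at $Z$.

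For a valley of $k\ne i$, we have $B_F=A_k+O(\eta_F)$ on the spine. If $k$ is not an input of $i$, use (G1). If it is, then $k<N$ and $t_F\ne t_{ik}$, so $A_k-A_i$ and $f_F-B_F$ cannot both be small. This gives the second estimate.

Put $c:=(3,11)$. This point is interior to both triangles $p_1p_3p_5$ and $p_2p_4p_N$. Let $K$ be the union of the following *pieces*.

- The *outer pieces* are the valleys and the sets
$$K_s:=\{\nabla A_s\}\ \ (s=-1,N+1),\qquad K_0:=\{\nabla A_0+\varepsilon\nabla\zeta_0\},$$
$$K_s:=\{(p_s,0)\}\ \ (s=1,3,5),\qquad K_s:=\{p_s\}\times[0,\tau]\ \ (s=2,4).$$
- The *node pieces* are
$$K_i:=\nabla A_i+[-\varepsilon,\varepsilon]\nabla\zeta_i\ \ (6\le i<N),\qquad K_N:=[\nabla A_N,(p_N,\tau)].$$
- The remaining pieces are the points $q:=(c,\tau)$ and $a:=(c,\Lambda)$.

Here $\tau$ is a rational number so large that, for all $\varepsilon\le1$, the only points of $K\setminus\{q,a\}$ of height at least $\tau$ are the upper ends of $K_2,K_4,K_N$. In Section 5 we choose first a small rational $\varepsilon>0$, and then a large rational $\Lambda>\tau$. The set $K$ has the form required in Theorem 4.1.

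We attach a function $f_F$ also to each outer piece $F=K_s$, and write it $f_s$:
$$f_{-1}:=A_{-1},\quad f_{N+1}:=A_{N+1},\quad f_0:=A_0+\varepsilon\zeta_0,\quad f_s:=\langle p_s,Y\rangle\ \ (1\le s\le5).$$
These functions are linear. By the table, $f_s>A_s$ for $1\le s\le5$ and $0\le t\le1$.

Each $\nabla A_i$ with $6\le i<N$ lies strictly between a point of a valley and $\nabla A_k$, where $k$ is the right input of $i$. Similarly, $\nabla A_N$ is a proper convex combination of a point of its valley, $\nabla A_{j_*}$ and $\nabla A_{N+1}$. Considering extreme points, we obtain
$$\nabla A_i\in\operatorname{co}(\text{outer pieces})\quad\text{for every node }i.\tag{4.6}$$

Moreover, each such $p_i$ is interior to $\Pi$. For $i<N$ it lies on two nonparallel open segments in $\Pi$, one for a left input and one for the right input. For $i=N$ it lies inside a triangle in $\Pi$. Consequently, for small $\varepsilon$ the pieces are disjoint, and the outer pieces and $\{a\}$ are isolated faces of $K$.

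## 5. Undecidability

Throughout this section $\varepsilon$ is sufficiently small, independently of $\theta$ and $\Lambda$.

**Lemma 5.1.** *If $0\notin U_{j_*}$, then $K$ is realizable.*

**Proof.** For $U\subset\mathbb R$ put
$$\omega_U(z):=\min\{\operatorname{dist}(z,\mathbb R\setminus U),\,1+|z|\}.$$
This function is nonnegative and 1-Lipschitz, and $\omega_{U\cap U'}=\min\{\omega_U,\omega_{U'}\}$.

Fix $\delta>0$. For each node $i<N$ with right input $k$, and each left input $j$ of $i$, define a *strand*
$$A_i+\varepsilon\,\omega_{U_{ji}\cup U_{ki}}(\zeta_i)+\delta\quad\text{on the slab }t_{ij}\le t\le t_{ik}.$$
The terminal node has the strand $A_N+\delta$ on $t\ge t_{Nj_*}$. The formula for a strand of $i$ defines a member of $\mathcal S(K_i)$. By (4.2), at the output times of $i<N$ the minimum of its strands is $A_i+\varepsilon\omega_{U_i}(\zeta_i)+\delta$.

Let $u_\delta(X)$ be the minimum of $\langle a,X\rangle$, of $f_F(X)$ over all outer pieces, and of the strands defined at $X$. We claim that on each boundary plane of its slab, a strand is strictly larger than some other function in this minimum which is defined on both sides of the plane.

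Consider a strand of $i<N$ on the plane $t=t_{ij}$, where $j$ is a left or right input with valley $F$. Write the strand as $A_i+y$, so that $y>0$, and put $\Delta:=A_i-A_j$. Suppose the claim fails at some point. Comparison with $f_F$ gives
$$y\le\eta_F\Delta,\tag{5.1}$$
so $\Delta>0$.

If $j$ is a dummy input, comparison with $f_j$ gives $y\le-\Delta$, which is absurd. Otherwise (4.4) shows that $\zeta_j-\Psi_{ji}(\zeta_i)$ is a bounded multiple of $\Delta$ on this plane. Also $\omega_{U_j}\circ\Psi_{ji}\le2\omega_{U_{ji}}$. Comparison with the strands of $j$, or with $f_0\le A_0+\varepsilon\omega_{U_0}(\zeta_0)$, therefore gives
$$y\le-\Delta+\varepsilon\omega_{U_j}(\zeta_j)+\delta\le-\Delta+2y+O(\varepsilon)\Delta.$$
Thus $\Delta\le2y$, which contradicts (5.1).

For the terminal strand put $\Delta_1:=A_N-A_{N+1}$ and $\Delta_2:=A_N-A_{j_*}$. These are affine coordinates on the boundary plane. They vanish at the port, where $\zeta_{j_*}=0$. Since $0\notin U_{j_*}$, we have $\omega_{U_{j_*}}(z)\le|z|$. Failure of the claim would give
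$$0<-\Delta_1<\mu\Delta_2,\qquad \Delta_2\le\varepsilon|\zeta_{j_*}|\le O(\varepsilon)(|\Delta_1|+|\Delta_2|),$$
which is impossible. The claim is proved.

It follows that $u_\delta$ is locally a finite minimum of members of $\mathcal S(K)$. Hence $u:=\lim_{\delta\downarrow0}u_\delta$ belongs to $\mathcal S(K)$. Also $u(0)=u(e)=0$.

By (3.2), $H_u(0)$ contains $a$ and all outer pieces. By (4.6) it contains the node pieces, and so it contains $q\in\operatorname{co}(K_2\cup K_4\cup K_N)$. Thus $H_u(0)=K$.

At $e$, the function $u$ agrees with $f_2$, $f_4$ and $A_N$. Hence $H_u(e)$ contains $K_2$, $K_4$, $K_N$ and $q$. For a node $i<N$ and $t\in I_i$, properties (G1), (G2) and (G4) show that a strand of $i$ attains the minimum at $\Gamma_i^0(t)$. So $K_i\subset H_u(\Gamma_i^0(t))$. The remaining points of $K$ have witnesses by Example 3.1, and Theorem 3.1 applies. □

For the converse, call $u\in\mathcal S(K)$ *normalized* if $u(0)=u(e)=0$ and $H_u(0)=K$.

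**Lemma 5.2.** (i) *If $u\in\mathcal S(K)$, $u(0)=0$ and $H_u(0)=K$, then neither $q$ nor $a$ is active at a point with $t>0$.*

(ii) *For sufficiently large $\Lambda$, if $K$ is realizable, then some normalized $u$ satisfies $u(Z)\le A_N(Z)$.*

**Proof.** (i) For $t>0$, Lemma 3.4 gives
$$u\le\min\{f_1,f_3,f_5\}\le\langle c,Y\rangle<\langle a,X\rangle.$$
By the same lemma, $a$ is not active there. So $g:=u-\langle q,\cdot\rangle$ is nonincreasing in $t$ for $t\ge0$.

Choose a horizontal $d$ such that $\langle c,d\rangle\ne\langle p,d\rangle$ for all $p\in K\setminus\{q,a\}$. If a piece other than $q,a$ is active at a point, Lemma 3.3 makes $g$ decrease from that point at a linear rate along $d$ or $-d$.

Suppose that $q$ is active somewhere in $t>0$. Since $q$ is isolated, it is a Fréchet subgradient at a nearby point $(Y_0,t_0)$. By the preceding observation, only $q$ is active there. So $g$ equals a constant $\kappa$ on $\Sigma\times\{t_0\}$, for a short segment $\Sigma$ parallel to $d$ and centered at $Y_0$.

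Let $t_1\ge0$ be the least time at which $g=\kappa$ on $\Sigma$. If $t_1>0$, then again only $q$ is active near $(Y_0,t_1)$. At slightly earlier times, $g(Y_0,t)=\kappa$. Lemma 3.3 then gives $g\le\kappa$ on $\Sigma$, and monotonicity gives $g\ge\kappa$. This contradicts minimality, so $t_1=0$.

However, $u(\cdot,0)=\ell_K(\cdot,0)$ by Lemma 3.4 and (2.1). This piecewise linear function does not have slope $\langle c,d\rangle$ along $d$ on any segment. This contradiction proves (i).

(ii) Let $(u,v)$ be a witness for $q$, with $v=(Y,t)$. We first show that $t>0$ if $\Lambda$ is large.

Otherwise take counterexamples with $\Lambda\to\infty$. Divide all heights by $\Lambda$, rescale time accordingly, and dilate so that $|v|=1$. Along a subsequence, the sets converge to a set $K^\infty$ consisting of $(c,1)$ and a subset of the plane of height $0$. The points $q$ converge to $(c,0)$. By Lemma 3.4 and (2.1), the functions converge to $\ell_{K^\infty}$.

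The limit of the vectors $v$ has nonpositive time. So the face of the pyramid $\operatorname{co}K^\infty$ on which it is minimized is not the base. That face meets $K^\infty$ only in isolated vertices, and it misses $(c,0)$. A small neighborhood of it is a barrier, and Lemma 3.1(ii) contradicts $q\in H_u(v)$.

We may therefore assume $t=1$. By (i), the compact set $H':=H_u(v)\setminus\{q,a\}$ contains $\partial u(v)$. If $q\notin\operatorname{co}H'$, then $K\cap\operatorname{co}H'=H'$, and (3.1) contradicts $q\in H_u(v)$. Thus $q\in\operatorname{co}H'$. By the choice of $c$ and $\tau$, it follows that $H_u(v)$ contains $K_2$, $K_4$ and $K_N$.

Lemma 3.4 and (2.1) now give
$$\max_{s=2,4}\langle p_s,Y\rangle\le u(v)\le\min_{s=1,3,5}\langle p_s,Y\rangle.$$
The midpoint of $p_2p_4$ is interior to the triangle $p_1p_3p_5$. Hence $Y=0$ and $u(v)=0$. So $v=e$, and $u$ is normalized.

The horizontal vector $d:=Z-e$ satisfies
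$$\langle p_k-p_N,d\rangle=(A_k-A_N)(Z)-P_1(k)>0$$
for all nodes $k<N$. Each piece other than these $K_k$ gives a single value of $\langle\cdot,d\rangle$. So Lemma 3.3 applies at $e$ with $\lambda=\langle p_N,d\rangle$. It yields $u(Z)\le\langle p_N,d\rangle=A_N(Z)$. □

Let $u$ be normalized. For an outer piece $F$,
$$u\ge f_F\quad\text{wherever $F$ is active and }0\le t\le1.\tag{5.2}$$
Indeed, $u=u_F$ there, and (2.1) gives the inequality when $F=K_s$. For a valley we have $u_F(0)=0$ and $u_F(e)\ge0$. Hence $u_F\ge\max\{\ell_F,\ell_F(\cdot-e)\}=f_F$ on the slab.

For node pieces we first obtain an approximate bound. Put $\gamma:=\frac12\min\{1,m\rho,m\}$.

**Lemma 5.3.** *For small $\varepsilon$, every normalized $u$ has the following property. If a node piece $K_k$ is active at a point $X=(Y,t)$ within distance $1$ of a spine, and $0<t\le1$, then*
$$(u-A_k)(X)\ge\max\{0,\,(u-A_k)(te)\}-\gamma.\tag{5.3}$$

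**Proof.** Suppose there are counterexamples $u_n$ with $\varepsilon_n\to0$ and arbitrary $\theta_n,\Lambda_n$. By Lemma 5.2(i), they are uniformly Lipschitz on the slab $0\le t\le1$. We may assume that they converge there to a function $u$.

Call a piece *limit-active* at $X$ if, along a subsequence, it is active for $u_n$ at points of the slab with positive time which tend to $X$. For each piece these points $X$ form a closed set. At every point of the slab, some outer or node piece is limit-active.

Inequality (5.2) passes to the limit, with $f_0=A_0$. Suppose next that a node piece $K_k$ is limit-active at $X$. Apply Lemma 3.3 to $u_n$ in a horizontal direction $d$ for which the numbers $\langle p_i,d\rangle$ are distinct. In the limit, $u(X+d)\le u(X)+\langle p_k,d\rangle$. By density this holds for all horizontal $d$. Hence
$$(u-A_k)(X)=h_k(t):=\sup_{Y'}\,(u-A_k)(Y',t).\tag{5.4}$$
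The functions $h_k$ are finite and Lipschitz. Indeed $u(\cdot,0)=\ell_\Pi$, so $h_k(0)=-P_0(k)>0$.

We claim that all $h_k$ are nonnegative. Otherwise let $-\Delta<0$ be their overall minimum, attained by $h_i$. Let $t>0$ be the first time at which $h_i(t)=-\Delta$.

By (G1) and (G4), $A_i\le f_F$ for all outer pieces $F$ along a spine of $i$. Near its point at time $t$, we can therefore choose $X\in C_i$, with the same time, such that $A_i(X)-\Delta<f_F(X)$ for all outer $F$. Since $u(X)\le A_i(X)-\Delta$, no outer piece is limit-active at $X$. Nor is a node piece $K_k$ with $k\ne i$, since (5.4) would give
$$u(X)\ge A_k(X)-\Delta>A_i(X)-\Delta.$$

Thus, in a fixed neighborhood of $X$ in the slab, only $K_i$ is active for $u_n$ when $n$ is large. There $u-A_i$ is a nondecreasing function of time alone. By (5.4), $h_i\le-\Delta$ at slightly earlier times. This contradicts the choice of $t$ and proves the claim.

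Now (5.4) gives (5.3), with $\gamma$ replaced by $0$, at every limit-active point. This contradicts the choice of the $u_n$. □

The last lemma shows that strict positivity, however small, passes through the circuit.

**Lemma 5.4.** *Let $u$ be normalized. If $6\le i<N$ and $z\in U_i$ has a derivation within $[-2r,2r]$, then $u>A_i$ on $\Gamma_i^z(I_i)$. If $0\in U_{j_*}$ has such a derivation, then $u(Z)>A_N(Z)$.*

**Proof.** We argue by induction on the derivation, treating the last assertion as the case $i=N$.

If the derivation uses the left inputs, let $\Gamma$ run along $\Gamma_i^z$ from time $0$ to the end of $I_i$. If it uses the right input, let $\Gamma$ run backward from time $1$ to the beginning of $I_i$. For $i=N$ let $\Gamma=\Gamma_N$.

Consider a port on $\Gamma$, with input $j$; for $i=N$ take $j=j_*$. This input is not a dummy. By (4.4), the value $z'$ of $\zeta_j$ at the port belongs to $U_j$ with a shorter derivation. For $i=N$ this value is $0$.

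We show that there is $\pi>0$ such that
$$(u-A_j)(X)\ge\pi-\varepsilon|\zeta_j(X)-z'|\tag{5.5}$$
whenever $K_j$ is active at $X=(Y,t)$, $|t-t_{ij}|\le\rho$, and $X$ is sufficiently near $\Gamma(t)$.

For $j=0$, this follows from (5.2) with $\pi=\varepsilon z'$. Otherwise let $\pi$ be the minimum of $u-A_j$ on $\Gamma_j^{z'}(I_j)$, which is positive by induction. Put $d:=\Gamma_j^{z'}(t)-X$. By (G3), Lemma 3.3 applies with
$$\lambda=\max_{p\in K_j}\langle p,d\rangle=\langle p_j,d\rangle+\varepsilon|\zeta_j(X)-z'|.$$
Since $t\in I_j$ by (G2), this gives (5.5).

Along $\Gamma$ we have $|\zeta_j-z'|=O(|t-t_{ij}|)$, with a uniform constant, while $A_j-A_i\ge m|t-t_{ij}|$. For small $\varepsilon$, (5.5) therefore implies
$$(u-A_i)(X)\ge\pi-O(|X-\Gamma(t)|).\tag{5.6}$$

Now move each port vertex of $\Gamma$ horizontally by a very small amount, in a direction which increases $f_F-A_i$ for the valley $F$ of that port. For $i<N$, do this inside the plane $\{\zeta_i=z\}$. This is possible because that plane is transversal to the port line. For $i=N$, choose a direction which also increases $A_{N+1}-A_N$. This is possible because $b_F-p_N$ and $p_{N+1}-p_N$ are linearly independent. Call the new path $\Gamma'$. For $i<N$ it agrees with $\Gamma$ on $I_i$.

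On $\Gamma'\cap\{t>0\}$ we claim that
$$u>A_i\quad\text{wherever a piece other than $K_i$ is active.}\tag{5.7}$$
The pieces fall into four groups.

- The points $q$ and $a$ are not active.
- For a valley, use (5.2) and (G4). On the two edges adjoining its own displaced port, $f_F-A_i$ is affine and positive at both ends. The same argument, with (G1), handles $K_{N+1}$ when $i=N$.
- For an input $j$ as above, within time $\rho$ of its port, use (5.6).
- In every remaining case the piece is some $K_s$, and $A_s-A_i\ge2\gamma$ on the relevant part of $\Gamma$, by (G1) and (G2). Use (5.2) or (5.3).

Near the initial point of $\Gamma'$ we have $u>A_i$ even where $K_i$ is active. This follows from (5.3), because $(u-A_i)(0)\ge1$ and, for $i<N$, also $(u-A_i)(e)\ge1$.

Suppose that $u-A_i$ subsequently has a first zero on $\Gamma'$. By (5.7), only $K_i$ is active near that point. If $i<N$, then $u-A_i$ is locally a function of $\zeta_i$, so it is locally constant along $\Gamma'$. If $i=N$, it is locally a nondecreasing function of time. Both alternatives contradict its positivity just before the zero. □

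**Proof of Theorem 4.1.** Fix $\varepsilon$ small enough for Lemmas 5.1–5.4, and then $\Lambda$ as in Lemma 5.2(ii). Let $\theta=\alpha^\nu$.

If the machine does not halt, $K$ is realizable by (4.3) and Lemma 5.1. If it halts, (4.3) and Lemma 5.4 give $u(Z)>A_N(Z)$ for every normalized $u$. By Lemma 5.2(ii), $K$ is not realizable. □

**Corollary 5.1.** *For each $n\ge3$, it is undecidable whether a finite union of rational segments in $\mathbb R^n$ is the limiting subdifferential of a Lipschitz function at a point.*

**Proof.** For $n=3$, combine Theorems 2.2 and 4.1.

To raise the dimension, let $\{b\}$ be an isolated face of $K$, for instance $b=a$. Put
$$K':=(K\times\{0\})\cup\{(b,1),(b,-1)\}.$$
The two new points are isolated faces of $K'$, so the construction can be repeated. It suffices to show that $K'$ is realizable if and only if $K$ is.

If $(u,v)$ is a witness for $p\in K$, then $u\le\langle b,\cdot\rangle$ by Lemma 3.4. By (3.2), the function
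$$u'(x,y):=\min\{u(x),\ \langle b,x\rangle-|y|\}\tag{5.8}$$
and the point $(v,0)$ form a witness for $(p,0)$. The two new points have witnesses by Example 3.1.

Conversely, let $(u',(v,y_0))$ be a witness for $(p,0)$. By Lemma 3.4, $u'\le\langle b,x\rangle-|y|$, and $u'$ is locally independent of $y$ where the inequality is strict. So (5.8) holds with $u:=u'(\cdot,0)\in\mathcal S(K)$. We have $v\ne0$, since near $(0,y)$ with $y\ne0$ the function $u'$ is affine with gradient $(b,\pm1)$.

Let $V$ be a barrier for $K$ containing $\partial u(x)$. Let $\Sigma$ consist of $(K\cap V)\times\{0\}$ and those new points whose linear functions attain the minimum (5.8) at $(x,y)$. If both do, then $u(x)=\langle b,x\rangle$, so $b\in V$ by (3.2). In all cases $K'\cap\operatorname{co}\Sigma=\Sigma$, and (3.1) gives $H_{u'}(x,y)\subset\Sigma$. Applying this at $(0,0)$ and $(v,y_0)$ shows that $(u,v)$ is a witness for $p$. □

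**Corollary 5.2.** *There is an integer $k$ such that the endpoint lists of $k$ segments in $\mathbb R^3$ with realizable union do not form a semialgebraic set, nor a set definable in any o-minimal expansion of the real field.*

**Proof.** The machine of Theorem 2.2 halts for infinitely many $\nu$ and fails to halt for infinitely many $\nu$. By Theorem 4.1, the set of $\theta\in[0,1]$ for which $L\cup J(\theta)$ is realizable is therefore not a finite union of points and intervals. □
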